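# Local Correlated Equilibria without Smoothness: The Optimal Rate is 1/log log T

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in non-concave games whose utilities are Lipschitz but not smooth. The goal is a *local correlated equilibrium*: each recommended strategy should be approximately Goldstein stationary for the player's expected utility, conditioned on the recommendation. We give an uncoupled algorithm that observes one gradient per round and has local swap regret $O(1/\log\log T)$ after $T$ rounds, in any dimension and against adaptive adversaries. To our knowledge, no dimension-free guarantee was previously known for this problem. For constant accuracy, the algorithm computes local correlated equilibria of Lipschitz games in time linear in the dimension.

We also prove a matching $\Omega(1/\log\log T)$ lower bound, with an oblivious adversary in dimension $T^4$. Hence the dimension-free round complexity at accuracy $\epsilon$ is $\exp(\exp(\Theta(1/\epsilon)))$. The second exponential is due to the feedback: a learner who sees each reward function in full attains the rate $\tilde O(1/\sqrt{\log T})$.

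## 1 Introduction

*Correlated equilibria* [Aum74] can be reached by independent learners. If every player of a repeated game has small *swap regret*, then none of them gains much by replacing each of her actions with another, and the empirical distribution of play is an approximate equilibrium [BM07].

Many games in machine learning are played over neural network parameters, and their utilities are not concave. Best responses are then intractable, and so are local Nash equilibria [DSZ21]. Daskalakis [Das22] asked which solution concepts for such games are meaningful, universal and tractable. Cai et al. [CDL+24] proposed to combine correlation with *local* deviations.

We address the nonsmooth case of this question, which arises with ReLU activations. For a single agent, the standard goal is *Goldstein stationarity* [Gol77]: some average of the gradients within distance $\delta$ of the point has norm at most $\epsilon$. Such a point can be found with $\mathrm{poly}(1/\delta,1/\epsilon)$ gradient queries in any dimension [ZLJ+20, DDL+22, CMO23]. The stronger goal of getting near a point with small gradient admits no such guarantee [KS22]. We therefore pose the problem for games as follows.

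> *Can players who observe only their own gradients reach a distribution in which each strategy is Goldstein stationary for its conditional expected utility, in a number of rounds independent of the dimension? If so, how many rounds are needed?*

We call the corresponding online objective *local swap regret* (Definition 2.1).

### 1.1 Local swap regret: challenges without smoothness

Earlier approaches depend on the dimension $n$, restrict the deviations, or assume smoothness.

- *Global swap regret.* Dagan et al. [DDFG24] and Peng and Rubinstein [PR24] achieve constant swap regret over $N$ actions in $\mathrm{polylog}(N)$ rounds. On a net of a ball, this takes $\mathrm{poly}(n)$ rounds, full information, and time exponential in $n$.
- *Local regret.* Bowling and Zinkevich [BZ12] introduced local swap regret on graphs. Their bounds depend on the degree, which is exponential in $n$ for a net. Hazan, Singh and Zhang [HSZ17] treat smooth functions, and measure stationarity on a sliding window without conditioning on the action.
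- *Non-concave games.* The closest work is [CDL+24]. It handles finite sets of deviations for arbitrary bounded utilities, and three infinite families of local deviations for smooth utilities. For all Lipschitz deviations its rate is $T^{-1/(n+2)}$. The first-order equilibria of [Ahu24, ZAT+25] also require differentiable utilities and restricted deviations.

Randomized smoothing does not remove the dependence on $n$, since it produces a smoothness constant of order $\sqrt n/\delta$.

### 1.2 Main results: matching upper and lower bounds

In this subsection, the radius $\delta$, the Lipschitz constant and the initial suboptimality all equal $1$.

**Theorem 1.1** (Informal version of Theorem 3.1). *There is a learner that observes only the gradient at the point she plays and has expected local swap regret $O(1/\log\log T)$, in every dimension and against every adaptive adversary. Each round takes time $n\cdot\mathrm{polylog}(T)$.*

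**Application: equilibrium computation.** Letting every player use this learner gives the following.

**Corollary 1.2** (Informal version of Corollary 3.4). *In any $m$-player Lipschitz game, uncoupled gradient-feedback dynamics reach an $\epsilon$-approximate local correlated equilibrium in $\exp(\exp(O(1/\epsilon)))\cdot\log(2m)$ rounds, with high probability.*

**A matching lower bound.** The rate in Theorem 1.1 cannot be improved.

**Theorem 1.3** (Informal version of Theorem 4.1). *In dimension $n\ge T^4$, an oblivious adversary forces every learner with gradient feedback to incur expected local swap regret $\Omega(1/\log\log T)$.*

**The role of feedback.** With full information and unrestricted computation, a single exponential suffices.

**Theorem 1.4** (Informal version of Theorem B.1). *Against an oblivious adversary, a learner who observes each reward function in full can achieve expected local swap regret $O(\log\log T/\sqrt{\log T})$ in every dimension.*

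### 1.3 Proof sketch of the upper bound (Theorem 1.1)

We use two known tools. The first is the tree of lazily updated no-regret learners from [DDFG24, PR24], whose rewards telescope across levels. The second is that a gradient at a random point of a segment measures the change of a Lipschitz function along it [ZLJ+20], so an online linear learner can choose the steps [CMO23].

The difficulty is that a stationarity certificate must use the *same* points in all the rounds it covers. Without smoothness, even nearby points cannot stand in for one another.

Each level $j\in[D]$ of our tree holds a direction $v_j$, and the directions determine a polygonal path. Let $g_k$ be the average gradient on its $k$th edge. Edges with $k<j$ stay fixed while a level-$j$ learner runs, so their gradients form a valid certificate. If that certificate has large norm, the learner makes $\sum_{k<j}\langle g_k,v_j\rangle/(j-k)$ large.

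We point edge $k$ along $\sum_{j<k}v_j/(k-j)$. The sum of $\langle g_k,v_j\rangle/(k-j)$ over pairs $j<k$ then telescopes to the change in reward along the path, which is bounded above.

The two sums differ by a discrete Hilbert transform. Each has total weight of order $D\log D$, but their difference is only $O(D)$. So the average certificate has norm $O(1/\log D)$, and $D$ is nearly $\log T$. Hilbert's inequality plays a similar role in margin bounds for thresholds [FSSS03].

### 1.4 Proof sketch for the lower bound (Theorem 1.3)

The adversary hides $T+1$ coordinates. Coordinate $t$ is revealed in round $t$. The last one is an ascent direction that is masked near the learner's queries, a device also used in [JKL+23].

Call the last hidden coordinate on which a point is non-negligible its *stamp*. At a point of stamp $\theta<t$, the round-$t$ gradient is the indicator of a set $S(\theta,t)\subseteq(\theta,t]$. At a point of stamp $\theta\ge t$, which the learner cannot produce, it is the last coordinate vector.

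We choose sets of size $O(\log\log T)$ so that every mixture of rounds has a single sparse ascent direction that works for all stamps. We then glue these linear pieces together. A radial penalty, as in [CDHS20], handles points of very large norm.

### 1.5 Discussion

Let $\mathscr M(\epsilon)$ be the least $T_0$ such that expected local swap regret $\epsilon$ is achievable with gradient feedback for all $T\ge T_0$ and all $n$. For small $\epsilon$, Theorems 1.1 and 1.3 give
$$\exp(\exp(c/\epsilon))\le\mathscr M(\epsilon)\le\exp(\exp(C/\epsilon)).$$
The lower bound concerns learning against arbitrary opponents. It does not rule out faster centralized computation, or faster learners who may query past reward functions. For centralized computation at inverse-polynomial accuracy, see the hardness results of [ADF+26] for concave games.

**Outline of the paper.** Section 2 gives definitions. Section 3 proves the upper bound and its application to games, and Section 4 proves the lower bound. Appendix A proves the form of Hilbert's inequality that we need. Appendix B treats full information.

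## 2 Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\operatorname{avg}_I$ denotes an average over rounds $t\in I$.

### 2.1 Goldstein stationarity

A Lipschitz function $F:\mathbb R^n\to\mathbb R$ is differentiable almost everywhere. With $\partial F$ its Clarke subdifferential, define
$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial F(y),\qquad \|\nabla F(x)\|_\delta=\min_{g\in\partial_\delta F(x)}\|g\|.$$
The set $\partial_\delta F(x)$ is compact and convex. We use three standard facts [Gol77; Cla83, Theorems 2.3.7 and 2.5.1].

- **(F1)** If $\nu$ is an absolutely continuous distribution on $B(x,\delta)$, then $\|\nabla F(x)\|_\delta\le\|\mathbb E_{y\sim\nu}\nabla F(y)\|$.
- **(F2)** If a unit vector $v$ satisfies $\langle\nabla F(y),v\rangle\ge c$ for almost all $y\in B(x,2\delta)$, then $\|\nabla F(x)\|_\delta\ge c$.
- **(F3)** Let $g$ be the shortest element of $\partial_\delta F(x)$, and let $v=g/\|g\|$, or $v=0$ if $g=0$. If $\eta>0$ and $y,y+\eta v\in B(x,\delta)$, then $F(y+\eta v)-F(y)\ge\eta\|g\|$.

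### 2.2 Online learning

Let $\mathcal F(G,\Delta)$ be the class of $G$-Lipschitz functions $f:\mathbb R^n\to\mathbb R$ with $\sup f\le f(0)+\Delta$.

In round $t$, the adversary picks $f_t\in\mathcal F(G,\Delta)$. He may know the entire past, but not the learner's current random choices. The learner plays $x_t\in\mathbb R^n$ and observes $\nabla f_t(x_t)$ if it exists. An *oblivious* adversary fixes all the functions in advance.

**Definition 2.1.** For each point $x$ that is played, let $F_x=\sum_{t:x_t=x}f_t$. The *local swap regret* is
$$\mathbf{LSR}_\delta(T)=\frac1T\sum_x\|\nabla F_x(x)\|_\delta=\max_{v:\mathbb R^n\to B(0,1)}\ \frac1T\sum_x\ \min_{g\in\partial_\delta F_x(x)}\langle g,v(x)\rangle .$$

The second expression follows from the minimax theorem. A deviation assigns an arbitrary direction to each action, and earns the rate of improvement that it guarantees throughout that action's $\delta$-neighborhood.

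### 2.3 Games

An $m$-player *Lipschitz game* has strategy spaces $\mathbb R^{n_i}$ and utilities with $u_i(\cdot,x_{-i})\in\mathcal F(G,\Delta)$ for all $i$ and $x_{-i}$. For example, it suffices that each utility lie in $[0,\Delta]$ and be $G$-Lipschitz in the player's own strategy.

**Definition 2.2.** Let $\mu$ be a finitely supported distribution over strategy profiles, and put $U_{i,x_i}(\cdot)=\mathbb E_\mu[u_i(\cdot,x_{-i})\mid x_i]$. Then $\mu$ is a *$(\delta,\epsilon)$-local correlated equilibrium* if $\mathbb E_\mu\|\nabla U_{i,x_i}(x_i)\|_\delta\le\epsilon$ for every player $i$.

This extends the usual notion. If utilities are concave in each player's own strategy, the supergradient inequality shows that any swap moving strategies by at most $r$ gains at most $r\epsilon+2G\delta$.

## 3 A reduction from local swap regret to external regret

Fix an integer $D\ge2$ and set
$$W=\lfloor\sqrt D\rfloor,\qquad H=\sum_{r=1}^W\frac1r\ \ge\ \frac{\ln D}2,\qquad \eta=\frac{\delta}{3WH}.$$
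For $1\le j\le D+1$, divide time into consecutive *level-$j$ blocks* of $D^{D+3-j}$ rounds. Level-1 blocks are called *epochs*.

The learner maintains $v_1,\dots,v_D\in B(0,1)$, and we put $v_j=0$ for $j\notin[D]$. For $k\in\mathbb Z$, these vectors define
$$z_k=\sum_{r=1}^W\frac{v_{k-r}}r,\qquad p_k=\eta\sum_{i<k}z_i .$$
Both vanish for $k\le1$. Let $\rho_k$ be the law of $p_k+s\eta z_k+\delta u/3$, where $s\in[0,1]$ and $u\in B(0,1)$ are independent and uniform. Finally, let
$$\nu_j=\frac1H\sum_{r=1}^W\frac{\rho_{j-r}}r .$$

---

**Algorithm 1** $\mathtt{HarmonicSwap}(D,G,\delta)$. In each round $t$ of a complete epoch:

1. For every $j\in[D]$ at which a level-$j$ block begins, reset $v_j\leftarrow0$. Then, for each such $j$, draw an *anchor* $\alpha_j$ uniformly from $B(p_j,\delta/3)$.
2. Draw $j\in[D]$ uniformly. With probability $1-1/D$, play $x_t=\alpha_j$. Otherwise play a *probe* $x_t\sim\nu_j$.
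3. If $x_t$ is a probe for level $j$, set $\hat a_j(t)=D^2\nabla f_t(x_t)$. All other estimates $\hat a_{j'}(t)$ are zero.
4. For every $j\in[D]$ at which a level-$(j+1)$ block $I$ ends, update
$$v_j\leftarrow\operatorname{Proj}_{B(0,1)}\Big(v_j+\frac{\operatorname{avg}_I\hat a_j}{2G\sqrt D}\Big).$$

After the last complete epoch, play the origin.

---

**Theorem 3.1.** *Against any adaptive adversary, the expected local swap regret of each epoch of Algorithm 1, conditioned on the preceding history, is at most*
$$\epsilon_D:=\frac{26G}{\ln D}+\frac{3\Delta/\delta+6G}{\sqrt D}.$$
*If $T\ge32$ and $D$ is the largest integer with $D^{D+3}\le T$, then*
$$\mathbb E\,\mathbf{LSR}_\delta(T)\le\epsilon_D+\frac GD=O\left(\frac G{\log\log T}+\frac\Delta\delta\sqrt{\frac{\log\log T}{\log T}}\right).$$
*Each round takes $O(nD^2)$ arithmetic operations.*

Using the state in force when $x_t$ is drawn, define
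$$g_k(t)=\mathbb E_{y\sim\rho_k}\nabla f_t(y),\qquad a_j(t)=\mathbb E_{y\sim\nu_j}\nabla f_t(y)=\frac1H\sum_{r=1}^W\frac{g_{j-r}(t)}r .$$
These vectors have norm at most $G$. Level $j$ runs online gradient ascent on estimates of the linear rewards $\langle a_j(t),\cdot\rangle$. The main step is to show that the average reward of the levels is small in every round. We use a classical inequality, proved in Appendix A.

**Lemma 3.2** (Truncated Hilbert inequality). *Every finitely supported sequence $(v_k)_{k\in\mathbb Z}$ in $\mathbb R^n$ satisfies*
$$\sum_k\Big\|\sum_{r=1}^W\frac{v_{k+r}-v_{k-r}}r\Big\|^2\le81\sum_k\|v_k\|^2 .$$

**Lemma 3.3.** *In every round $t$,*
$$\frac1D\sum_{j=1}^D\langle a_j(t),v_j(t)\rangle\le\frac{26G}{\ln D}+\frac{3\Delta/\delta+G}{\sqrt D}.$$

*Proof.* We omit $t$. The function $\bar f(x)=\mathbb E_uf(x+\delta u/3)$ is continuously differentiable, with $\nabla\bar f(x)=\mathbb E_u\nabla f(x+\delta u/3)$. Integrating along the $k$th edge gives $\eta\langle g_k,z_k\rangle=\bar f(p_{k+1})-\bar f(p_k)$. Therefore
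$$\sum_{k=1-W}^D\langle g_k,z_k\rangle=\frac{\bar f(p_{D+1})-\bar f(0)}\eta\le\frac{\Delta+G\delta/3}\eta=WH\Big(\frac{3\Delta}\delta+G\Big).\tag{1}$$
Substituting $k=j-r$ in the definition of $a_j$, we also have
$$H\sum_{j=1}^D\langle a_j,v_j\rangle-\sum_{k=1-W}^D\langle g_k,z_k\rangle=\sum_{k=1-W}^D\Big\langle g_k,\sum_{r=1}^W\frac{v_{k+r}-v_{k-r}}r\Big\rangle.\tag{2}$$
By Cauchy–Schwarz and Lemma 3.2, the right side is at most $G\sqrt{2D}\cdot9\sqrt D\le13GD$. Add (1) and (2), and divide by $HD$. ∎

*Proof of Theorem 3.1.* Each anchor and probe is drawn from an absolutely continuous law. Almost surely, they are all distinct and nonzero, so their contributions to the regret can be bounded separately. Fix an epoch and condition on the history before it.

**Step 1: estimation error.** Given the past and $f_t$, the estimate $\hat a_j(t)$ has mean $a_j(t)$ and second moment at most $D^2G^2$. Martingale differences are orthogonal, so every block $I$ satisfies
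$$\mathbb E\|\operatorname{avg}_I(\hat a_j-a_j)\|^2\le D^2G^2/|I|.\tag{3}$$
All blocks have length at least $D^2$. Hence $\mathbb E\|\operatorname{avg}_I\hat a_j\|^2\le4G^2$.

**Step 2: external regret.** Let $I$ be a level-$j$ block with $j\le D$. It consists of $D$ level-$(j+1)$ blocks. On the $i$th of them, let $c_i$ be the average of $\hat a_j$ and let $v^{(i)}$ be the value of $v_j$. The standard bound for online gradient ascent from the origin [Zin03] is
$$\max_{\|v\|\le1}\sum_{i=1}^D\langle c_i,v-v^{(i)}\rangle\le G\sqrt D+\frac1{4G\sqrt D}\sum_{i=1}^D\|c_i\|^2 .$$
By Step 1, the right side has expectation at most $2G\sqrt D$. Since $v_j(t)$ is determined by the past, $\mathbb E\langle\hat a_j(t),v_j(t)\rangle=\mathbb E\langle a_j(t),v_j(t)\rangle$. Dividing by $D$ and applying (3) with $|I|\ge D^3$ gives
$$\mathbb E\|\operatorname{avg}_Ia_j\|\le\mathbb E\operatorname{avg}_I\langle a_j,v_j\rangle+3G/\sqrt D.\tag{4}$$

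**Step 3: the certificate.** The point $p_j$ and the distribution $\nu_j$ depend only on $v_1,\dots,v_{j-1}$, so they are constant on $I$. Each edge has length at most $\eta H$. Thus $\nu_j$ is supported within distance $W\eta H+\delta/3=2\delta/3$ of $p_j$, and hence within distance $\delta$ of the block's anchor $\alpha$.

Let $\chi_t$ indicate that $\alpha$ is played in round $t$. By (F1),
$$\|\nabla F_\alpha(\alpha)\|_\delta\le\Big\|\sum_{t\in I}\chi_ta_j(t)\Big\|.$$
Given the past and $f_t$, the variable $\chi_t$ has the fixed mean $(1-1/D)/D$ and variance at most $1/D$. By orthogonality again,
$$\mathbb E\|\nabla F_\alpha(\alpha)\|_\delta\le\frac{|I|}D\,\mathbb E\|\operatorname{avg}_Ia_j\|+G\sqrt{\frac{|I|}D}\le\frac{|I|}D\Big(\mathbb E\|\operatorname{avg}_Ia_j\|+\frac GD\Big).\tag{5}$$

**Step 4: summation.** Sum (5) over all blocks of levels $1,\dots,D$ in the epoch, and divide by the epoch's length. By (4) and Lemma 3.3, the anchors contribute at most
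$$\frac{26G}{\ln D}+\frac{3\Delta/\delta+4G}{\sqrt D}+\frac GD .$$
Probes occupy an expected $1/D$ fraction of the rounds and cost at most $G$ each. The total is at most $\epsilon_D$.

Finally, fewer than $D^{D+2}\le T/D$ rounds follow the last complete epoch, and they add at most $G/D$. The asymptotic bound follows from $D=\Theta(\log T/\log\log T)$. Recomputing the path takes $O(nDW)$ operations. ∎

### 3.1 Application: local correlated equilibria in Lipschitz games

**Corollary 3.4.** *Let $\epsilon\in(0,G]$ and $\beta\in(0,1)$. There is a choice of $D$ with*
$$\ln D=O\big(G/\epsilon+\log(2+\Delta/(G\delta))\big)$$
*for which the following holds. If all players of an $m$-player Lipschitz game independently run Algorithm 1 for $N=\lceil2(G/\epsilon)^2\ln(m/\beta)\rceil$ epochs, then with probability at least $1-\beta$ their empirical distribution of play is a $(\delta,\epsilon)$-local correlated equilibrium.*

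*Proof.* Choose $D$ of the stated size so that $\epsilon_D\le\epsilon/2$. Player $i$ faces $f_t=u_i(\cdot,x_{-i,t})$. Given the past, this function is independent of her current random choices, so Theorem 3.1 applies.

For the empirical distribution, the quantity in Definition 2.2 equals her local swap regret. This is the average of the $N$ epoch regrets. Each lies in $[0,G]$ and has conditional mean at most $\epsilon/2$. By the Azuma–Hoeffding inequality, the average exceeds $\epsilon$ with probability at most $\exp(-N\epsilon^2/(2G^2))\le\beta/m$. A union bound over the players completes the proof. ∎

## 4 An oblivious lower bound on local swap regret

We allow the learner any *local* feedback, meaning feedback that is identical for two functions that agree on a neighborhood of $x_t$. This includes the value and all derivatives at $x_t$.

**Theorem 4.1.** *There are absolute constants $c>0$ and $T_0$ with the following property. For $T\ge T_0$, $n\ge T^4$ and $\Delta\ge G\delta$, there is a distribution over sequences $f_1,\dots,f_T\in\mathcal F(G,\Delta)$ against which every learner with local feedback satisfies*
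$$\Pr\Big[\mathbf{LSR}_\delta(T)\ge\frac{cG}{\log\log T}\Big]\ge\frac12 .$$

By the rescaling $f\mapsto G\delta f(\cdot/\delta)$, it suffices to treat $G=\delta=\Delta=1$. Let $h$ be the least integer with $\log_2T<2^h$, and put $K=4h+5$. Then $9\le K=O(\log\log T)$.

### 4.1 Construction of the adversary

**The gradient supports.** For an integer $0\le s<2^h$, define
$$\mathrm{Down}(s)=\{2^i\lfloor s/2^i\rfloor:0\le i\le h\},\qquad\mathrm{Up}(s)=\{2^i\lceil s/2^i\rceil:0\le i\le h\}.$$
These sets satisfy
$$0\le\lambda\le s<2^h\quad\Longrightarrow\quad\mathrm{Up}(\lambda)\cap\mathrm{Down}(s)\ne\emptyset.\tag{6}$$
Indeed, take the largest $i\le h$ for which $[\lambda,s]$ contains a multiple of $2^i$. That multiple is unique, so it belongs to both sets.

For $t\in[T]$ and $\theta\in\{0,\dots,T+1\}$, define $S(\theta,t)\subseteq[T+1]$ as follows.

- If $\theta\ge t$, then $S(\theta,t)=\{T+1\}$.
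- If $\theta<t$, then $S(\theta,t)$ consists of the first and the last multiple of $2^j$ in $(\theta,t]$, for each $j\in\mathrm{Down}(\lfloor\log_2(t-\theta)\rfloor)$. These multiples exist because $2^j\le t-\theta$.

In both cases $|S(\theta,t)|\le K$.

**Gluing the linear pieces.** Set
$$\Lambda=(400K)^2,\qquad q_*=e^{-\Lambda},\qquad\gamma=\sqrt{q_*/(T+1)}.$$
Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define $A(q)=\psi(1+\ln q/\Lambda)$, with $A(0)=0$ and $A(\infty)=1$. Then $A$ is nondecreasing, and $A'$ is Lipschitz and vanishes outside $(q_*,1)$. Since $|\psi'|\le3/2$ and $|\psi''|\le6$,
$$|A''(q)|\le\frac2{\Lambda q^2}\quad\text{almost everywhere.}\tag{7}$$
For $y\in\mathbb R^{T+1}$, put $b_\sigma=\max(|y_\sigma|-\gamma,0)$. Let $q_\theta=\sum_{\sigma\ge\theta}b_\sigma^2$ for $\theta\ge1$, and let $q_0=\infty$. The weights
$$\pi_\theta(y)=A(q_\theta)-A(q_{\theta+1}),\qquad0\le\theta\le T+1,$$
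form a probability distribution over stamps, and they do not depend on $t$. Define
$$L_{\theta,t}(y)=\sum_{\tau\in S(\theta,t)}y_\tau,\qquad\phi_t(y)=\sum_{\theta=0}^{T+1}\pi_\theta(y)L_{\theta,t}(y).$$
Each $\phi_t$ is continuously differentiable and has $\phi_t(0)=0$.

**The rewards.** Draw distinct indices $i_1,\dots,i_{T+1}\in[n]$ uniformly at random, and let $Px=(x_{i_1},\dots,x_{i_{T+1}})$. Let $\Pi$ be the projection onto $B(0,R)$, where $R=240K+4$. With $\kappa=1/(8\sqrt K)$, set
$$f_t(x)=\frac{\min\{\phi_t(P\Pi x),\,3\sqrt K\}-\kappa\|x\|}{3\sqrt K}.\tag{8}$$

### 4.2 Proof of Theorem 4.1

We first find a common ascent direction for the linear pieces, and then show that gluing preserves it. It follows that stationarity requires a large coordinate $i_{T+1}$, which the learner cannot find.

**Lemma 4.2.** *For every distribution $w$ on $[T]$, there is a set $V\subseteq[T+1]$ with $|V|\le K$ such that, for all $\theta\in\{0,\dots,T+1\}$,*
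$$\Pr_{t\sim w}[S(\theta,t)\cap V\ne\emptyset]\ge1/3 .$$

*Proof.* Let $a\le b$ be the first times at which the cumulative mass of $w$ reaches $1/3$ and $2/3$. Each of $[1,a]$, $[a,b]$ and $[b,T]$ has mass at least $1/3$. Put $r=b-a+1$ and $\lambda=\lfloor\log_2r\rfloor$.

Let $V$ contain $T+1$ and, for each $j\in\mathrm{Up}(\lambda)$, the multiples of $2^j$ in $[T]\cap(a-2^{j+1},a+2^{j+1})$. Then $|V|\le1+4(h+1)=K$. Note that $r<2^{j+1}$ for each such $j$.

*Case 1: $\theta\ge a$.* For every $t\le a$, the set $S(\theta,t)$ contains $T+1$.

*Case 2: $\theta\le a-r$.* Every $t\in[a,b]$ has $t-\theta\ge r$. By (6), some $j\in\mathrm{Up}(\lambda)$ is used in the definition of $S(\theta,t)$. The last multiple of $2^j$ in $(\theta,t]$ lies in $(a-2^j,a+r)$, so it belongs to $V$.

*Case 3: $a-r<\theta<a$.* Every $t\ge b$ has $t-\theta\ge r$, so again some $j\in\mathrm{Up}(\lambda)$ is used. The first multiple of $2^j$ in $(\theta,t]$ lies in $(a-r,a+2^j)$, so it belongs to $V$. ∎

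**Lemma 4.3.** *For all $t$ and $y$,*
$$\nabla\phi_t(y)=\sum_\theta\pi_\theta(y)\mathbf 1_{S(\theta,t)}+E,\qquad\text{where }\|E\|\le\frac1{12\sqrt K}.$$
*If $|y_{T+1}|\le3$, then also $|\phi_t(y)|\le2\sqrt K$ and $|\langle\nabla\phi_t(y),y\rangle|\le3\sqrt K$.*

*Proof.* Write $L_\theta=L_{\theta,t}(y)$. The choice of $\gamma$ gives
$$\|(y_\sigma)_{\sigma\ge\theta}\|\le\sqrt{q_\theta}+\sqrt{q_*}\le2\sqrt q\qquad\text{for }q\ge\max(q_\theta,q_*).\tag{9}$$
For $\theta\le T$, all elements of $S(\theta,t)$ exceed $\theta$. Hence
$$|L_\theta|\le2\sqrt{Kq}\qquad\text{for }q\ge\max(q_{\theta+1},q_*).\tag{10}$$
For $\theta=T+1$, the same bound holds when $q\ge\max(q_{T+1},q_*)$.

The error term is $E=\sum_\theta L_\theta\nabla\pi_\theta$. With $A'(\infty)=0$, its coordinates are
$$E_\sigma=2b_\sigma\operatorname{sgn}(y_\sigma)\Big[L_\sigma A'(q_\sigma)+\sum_{\theta<\sigma}L_\theta\big(A'(q_\theta)-A'(q_{\theta+1})\big)\Big].$$
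Write $A'(q_\sigma)=-\int_{q_\sigma}^\infty A''$, and write each difference as $\int_{q_{\theta+1}}^{q_\theta}A''$. The latter intervals tile $[q_\sigma,\infty)$. Thus $E_\sigma=0$ if $q_\sigma\ge1$. Otherwise, (7) and (10) give
$$|E_\sigma|\le4b_\sigma\int_{\max(q_\sigma,q_*)}^12\sqrt{Kq}\cdot\frac2{\Lambda q^2}\,dq\le\frac{32\sqrt K\,b_\sigma}{\Lambda\sqrt{\max(q_\sigma,q_*)}}.$$
Since $b_\sigma^2=q_\sigma-q_{\sigma+1}$,
$$\sum_{\sigma:q_\sigma<1}\frac{b_\sigma^2}{\max(q_\sigma,q_*)}\le\int_0^1\frac{dq}{\max(q,q_*)}=1+\Lambda .$$
It follows that $\|E\|\le32\sqrt{K(1+\Lambda)}/\Lambda\le33\sqrt{K/\Lambda}\le1/(12\sqrt K)$.

Now suppose $|y_{T+1}|\le3$. If $\theta\le T$ and $\pi_\theta>0$, then $q_{\theta+1}<1$, so (10) gives $|L_\theta|\le2\sqrt K$. Also $|L_{T+1}|\le3\le2\sqrt K$. Hence $|\phi_t(y)|\le2\sqrt K$.

Finally, $\langle\nabla\phi_t(y),y\rangle=\phi_t(y)+\langle E,y\rangle$. The vector $E$ is supported on the suffix $\{\sigma:q_\sigma<1\}$, where $y$ has norm at most $2$ by (9). So $|\langle E,y\rangle|\le1$, which proves the last claim. ∎

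Lemma 4.3 implies that the functions in (8) are $1$-Lipschitz. They also satisfy $f_t(0)=0$ and $f_t\le1$, so they belong to $\mathcal F(1,1)$.

**Lemma 4.4.** *Suppose $|(\Pi x)_{i_{T+1}}|\le1$. Then for every distribution $w$ on $[T]$, the function $F=\sum_tw_tf_t$ satisfies $\|\nabla F(x)\|_1\ge1/(48K)$.*

*Proof.* Let $\Phi=\sum_tw_t\phi_t$. Take $V$ from Lemma 4.2 and put $v=\mathbf 1_V/\sqrt{|V|}$. The weights $\pi_\theta$ do not depend on $t$, so Lemmas 4.2 and 4.3 give
$$\langle\nabla\Phi(y),v\rangle\ge\frac1{3\sqrt K}-\frac1{12\sqrt K}=2\kappa\qquad\text{for all }y.\tag{11}$$
Every $z\in B(x,2)$ has $|(P\Pi z)_{T+1}|\le3$. By Lemma 4.3, the truncation in (8) is inactive there. So on this ball,
$$\Psi(z):=3\sqrt K\,F(z)=\Phi(P\Pi z)-\kappa\|z\|.$$

*Case 1: $\|x\|\le R-2$.* The map $\Pi$ is the identity on $B(x,2)$. By (11), $\langle\nabla\Psi(z),P^\top v\rangle\ge\kappa$ almost everywhere on the ball.

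*Case 2: $\|x\|>R-2$.* Every $z\in B(x,2)$ has $\|z\|\ge R-4$. The outward radial derivative of $\Phi(P\Pi z)$ is zero if $\|z\|>R$. If $\|z\|<R$, it is at most $3\sqrt K/(R-4)$ by Lemma 4.3. Moreover, $\|\nabla\Psi\|\le3\sqrt K$, and the unit vectors $z/\|z\|$ and $x/\|x\|$ are within distance $4/(R-4)$. Hence, almost everywhere on the ball,
$$\Big\langle\nabla\Psi(z),-\frac x{\|x\|}\Big\rangle\ge\kappa-\frac{15\sqrt K}{R-4}=\frac\kappa2 .$$

In both cases, (F2) gives $\|\nabla F(x)\|_1\ge\kappa/(6\sqrt K)=1/(48K)$. ∎

**Lemma 4.5.** *With probability at least $1/2$, we have $|(\Pi x_t)_{i_\tau}|<\gamma$ for all $t\in[T]$ and all $t\le\tau\le T+1$.*

*Proof.* Let $\phi_t^0(y)=\phi_t(y_1,\dots,y_t,0,\dots,0)$, and define $f_t^0$ from $\phi_t^0$ by (8). The function $f^0_t$ depends only on $i_1,\dots,i_t$.

Consider the open set where $|y_\tau|<\gamma$ for all $\tau\ge t$. On this set, $\pi_\theta=0$ for $\theta\ge t$. For $\theta<t$, neither $\pi_\theta$ nor $L_{\theta,t}$ depends on $y_{t+1},\dots,y_{T+1}$. So $\phi_t=\phi_t^0$ there.

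Run the learner with the same random bits against $f_1^0,\dots,f_T^0$, and call her plays $x_t^0$. The point $x_t^0$ is determined by those bits and $i_1,\dots,i_{t-1}$. Given these, each $i_\tau$ with $\tau\ge t$ is uniform over the unused indices. At most $R^2/\gamma^2$ coordinates of $\Pi x_t^0$ have magnitude at least $\gamma$. The stated event therefore fails for this run with probability at most
$$\frac{T(T+1)R^2}{\gamma^2(n-T)}=\frac{T(T+1)^2R^2e^\Lambda}{n-T}.$$
Since $R^2e^\Lambda=\exp(O((\log\log T)^2))$ and $n\ge T^4$, this is at most $1/2$ for $T\ge T_0$.

When the event holds, $f_t$ and $f^0_t$ agree near $x_t^0$ for every $t$. By induction, the two runs then receive the same feedback and coincide. ∎

*Proof of Theorem 4.1.* On the event of Lemma 4.5, every played point $x$ satisfies the hypothesis of Lemma 4.4, since $\gamma\le1$. Apply that lemma with $w$ uniform on the rounds in which $x$ is played. Summing over $x$ gives $\mathbf{LSR}_1(T)\ge1/(48K)=\Omega(1/\log\log T)$. ∎

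## A Proof of Lemma 3.2

Apply Parseval's identity to each coordinate. The convolution in the lemma has Fourier multiplier of modulus $2|\sum_{r=1}^W\sin(r\omega)/r|$. By symmetry, it suffices to bound this for $0<\omega\le\pi$.

Each term with $r\le1/\omega$ has magnitude at most $\omega$, so these terms total at most $1$. Sums of $\sin(r\omega)$ over integer intervals have magnitude at most $1/\sin(\omega/2)\le\pi/\omega$. By Abel summation, the terms with $r>1/\omega$ total at most $\pi$ in magnitude. The multiplier is therefore bounded by $2(1+\pi)<9$. ∎

## B A faster rate with full information

**Theorem B.1.** *Suppose the learner observes all of $f_t$ after round $t$. There is a learner that, for every fixed sequence in $\mathcal F(G,\Delta)$ and every $T\ge8$, achieves*
$$\mathbb E\,\mathbf{LSR}_\delta(T)=O\Big(\Big(\frac\Delta\delta+G\Big)\frac{\log\log T}{\sqrt{\log T}}\Big).$$

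The analysis takes one step of Goldstein's method [Gol77] at each time scale. The learner does not know the current block's step, so she uses that of the preceding block. These errors nearly form a martingale across scales.

*Proof.* Let $D$ be the largest integer with $D^{D+1}\le T$. Use epochs of $D^D$ rounds. Arrange each epoch as a $D$-ary tree whose level-$j$ blocks have $D^{D-j}$ rounds, for $0\le j\le D$. Put $r=\sqrt{18D\ln D}$ and $\eta=\delta/(2r+4)$.

**The algorithm.** Give the root the point $0$. A child $I$ of a block $J$ receives the point $p_I=p_J+\eta v_{I^-}$. Here $I^-$ is the preceding sibling of $I$, and $v_{I^-}=0$ for a first child. When $I$ ends, let $\bar F_I=\operatorname{avg}_If_t$, and let $g_I$ be the shortest element of $\partial_{\delta/2}\bar F_I(p_I)$. Let $v_I$ be its normalization, as in (F3). Each $p_I$ is known when $I$ begins.

The learner draws one level $j\in[D]$ uniformly. Throughout each level-$j$ block $I$, she plays a single anchor drawn uniformly from $B(p_I,\delta/2)$. The anchors are almost surely distinct, and the $\delta$-ball around this anchor contains $B(p_I,\delta/2)$. So $I$ contributes at most $|I|\,\|g_I\|$ to the unnormalized regret. She plays the origin after the last complete epoch, which adds at most $G/D$.

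**The analysis.** Let $t$ be uniform in an epoch, and let $I_0\supset\dots\supset I_D$ be the blocks containing it. Define $y_j=\eta\sum_{i=1}^jv_{I_i}$. Then
$$y_j-p_{I_j}=\eta\sum_{i=1}^jd_i,\qquad d_i=v_{I_i}-v_{I_i^-}.$$
The average of $d_i$ over siblings telescopes, so $\|\mathbb E[d_i\mid I_{i-1}]\|\le1/D$. The centered differences thus have norm at most $3$.

By [Pin94, Theorem 3.5], a sum of at most $D$ Hilbert-space martingale differences, each of norm at most $3$, has norm at least $r$ with probability at most $2e^{-r^2/(18D)}=2/D$. Outside this event, both $y_{j-1}$ and $y_j$ lie within $\eta(r+2)=\delta/2$ of $p_{I_j}$, so (F3) applies. On the exceptional event we use the Lipschitz bound. This gives
$$\mathbb E\big[f_t(y_j)-f_t(y_{j-1})\big]=\mathbb E\big[\bar F_{I_j}(y_j)-\bar F_{I_j}(y_{j-1})\big]\ge\eta\,\mathbb E\|g_{I_j}\|-\frac{4\eta G}D .$$
The equality holds because $y_{j-1}$ and $y_j$ are determined by $I_j$. The left sides sum to $\mathbb E[f_t(y_D)-f_t(0)]\le\Delta$. Therefore
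$$\mathbb E\,\mathbf{LSR}_\delta(T)\le\frac\Delta{\eta D}+\frac{5G}D=O\Big(\frac\Delta\delta\sqrt{\frac{\log D}D}+\frac GD\Big).$$
Substituting $D=\Theta(\log T/\log\log T)$ completes the proof. ∎

## References

- [ADF+26] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.
- [Ahu24] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.
- [Aum74] R. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.*, 1974.
- [BM07] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- [BZ12] M. Bowling, M. Zinkevich. On local regret. *ICML*, 2012.
- [CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- [CDL+24] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. arXiv:2403.08171, 2024.
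- [Cla83] F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- [CMO23] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- [Das22] C. Daskalakis. Non-concave games: A challenge for game theory's next 100 years. 2022.
- [DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.
- [DDL+22] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.
- [DSZ21] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- [FSSS03] J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.
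- [Gol77] A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
- [HSZ17] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
- [JKL+23] M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- [KS22] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- [PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- [ZAT+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
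- [ZLJ+20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
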